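# Inferences in Polytree-Shaped Semi-Qualitative Probabilistic Networks of Unbounded In-Degree Are coNEXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In a semi-qualitative probabilistic network (SQPN), a few signs may replace the exponentially long probability table of a node. The known classification of polytree-shaped SQPNs, which places inference in coNP, charges the input for those tables anyway. This paper determines the complexity of inference in terms of the assessments that are actually written down. We show that the problem is coNEXP-complete for binary polytrees, and also for arbitrary graphs. Polytrees are therefore as hard as general networks, and inference in them is provably outside P and coNP. Hardness needs only two qualitative nodes, one of them a root, and no qualitative assessments other than zero additive synergies. We also show that the polytree problem is EXP-complete when the answer is required only up to polynomially many bits. The proofs show that one node, described only by the pairs of its parents that do not interact, can simulate any exponentially large linear system given by a circuit.

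## Introduction

Qualitative probabilistic networks (QPNs) spare the expert the elicitation of probability tables (Wellman 1990). A node with $d$ parents needs $2^d$ numbers, but at most $d$ influences and $\binom d2$ additive synergies, and signs can be propagated in polynomial time (Druzdzel and Henrion 1993). SQPNs allow qualitative and numeric nodes in one model (Parsons and Dohnal 1993; Renooij and van der Gaag 2002).

De Campos and Cozman (2005) proved that finding a distribution that violates a given sign is $\mathsf{NP}^{\mathsf{PP}}$-hard in general SQPNs. For polytrees, they later gave an efficient algorithm for one observation and classified the problem with several observations as coNP-complete (de Campos and Cozman 2013). That analysis regards the in-degree $d$ as small and gives a network with $n$ nodes the size $\Theta(n2^d)$. It leaves open the case in which signs save the most effort, that of a qualitative node with many parents.

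We settle this case, keeping the networks and queries of de Campos and Cozman (2013). There are two main results:

1. Inference is coNEXP-complete, both in polytrees and in arbitrary networks (Theorem 11).
2. Inference in polytrees is EXP-complete at polynomial precision (Theorem 13).

To our knowledge, these are the first intractability results for SQPNs that need no complexity assumption.

For comparison, posterior bounds in credal polytrees can be computed in polynomial time when variables are binary and the in-degree is bounded (Fagiuoli and Zaffalon 1998), and are NP-hard with a ternary variable (Mauá et al. 2014). Exponential classes arise for Bayesian networks specified in relational languages (Cozman and Mauá 2018), where the input describes exponentially many variables. Here all variables are listed, and the input contains no formulas or circuits. The closest result on a node with many parents is the #P-completeness of the total variation distance between product distributions (Bhattacharyya et al. 2024). That distance is the largest change that evidence on independent parents can produce at a node with no assessments.

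## Qualitative Probabilistic Networks

Every variable $X$ is binary, with states $x^0,x^1$ that we identify with $0,1$. A *table* for a node with $d$ parents is a function $f:\{0,1\}^d\to[0,1]$ giving the probability of the higher state for each configuration of the parents.

**Definition 1** *Let $f_0,f_1$ be the restrictions of $f$ to the two states of a parent. A positive, negative or zero* influence *of that parent requires $f_1-f_0$ to be everywhere non-negative, non-positive or zero, respectively. An* additive synergy *of two parents requires the same of $f_{11}+f_{00}-f_{10}-f_{01}$.*

**Definition 2** *An SQPN $\mathcal N$ is an acyclic digraph in which each node is either* numeric*, with a given rational table, or* qualitative*, with a possibly empty list of influences and additive synergies. A table is* admissible *if it satisfies the assessments of its node. We write $P\in\mathcal N$ if $P$ is the distribution of a Bayesian network on this graph with admissible tables. The network is a* polytree *if its underlying undirected graph is acyclic.*

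**Definition 3** *Given $\mathcal N$, a node $Q$ and an observation $\mathbf e$ of some other nodes,* `SQPN-NEGINF` *asks whether $P(q^1|\mathbf e)\le P(q^1)$ for all $P\in\mathcal N$ with $P(\mathbf e)>0$.* `SQPN-POSINF` *asks the same with $\ge$.*

The two problems are exchanged by swapping the states of $Q$, so we treat only the first. It asks whether $\Delta\le0$, where
$$\Delta=\max_{P\in\mathcal N}\ \big[P(q^1,\mathbf e)-P(q^1)P(\mathbf e)\big].$$

The size SZ of the input is the number of bits in the graph, the numeric tables, the lists of assessments and the query. We write $n$ for the number of nodes.

Every table is represented by a unique multilinear polynomial. For two given parents, $f_{11}+f_{00}-f_{10}-f_{01}$ is the mixed derivative of that polynomial. Hence *a zero synergy holds exactly when no monomial contains both parents*.

## Complexity Results

We first prove an upper bound for all graphs. The matching lower bound takes three steps. We turn an exponentially long formula into a linear system with one quadratic test, the system into a fractional tiling of a Boolean cube, and the tiling into a polytree. Admissible tables need not encode tilings faithfully, so every step keeps track of errors. The last part of the section considers finite precision.

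### Arbitrary Graphs

**Theorem 4** `SQPN-NEGINF` *is in coNEXP.*

**Proof** Suppose that some $P\in\mathcal N$ witnesses $\Delta>0$. The admissible tables of a qualitative node form a polytope of dimension at most $2^n$, defined by constraints with coefficients $0,\pm1$. Its vertices therefore have $2^{O(n)}$ bits.

With the other tables fixed, the triple $(P(q^1,\mathbf e),P(q^1),P(\mathbf e))$ is an affine function of the table of this node. By Carathéodory's theorem in $\mathbb R^3$, we can replace the table by a mixture of four vertices without changing the triple. We do so for each qualitative node in turn.

A nondeterministic machine thus guesses four tables for each qualitative node and checks that they are admissible. It then expands $P(q^1,\mathbf e)-P(q^1)P(\mathbf e)$ as a polynomial in the mixing weights. This polynomial has at most $4n$ variables, degree at most $2n$, and coefficients of $2^{poly(\mathrm{SZ})}$ bits.

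The feasibility of $s$ polynomial inequalities of degree $D$ in $k$ real variables, with $L$-bit integer coefficients, is decidable in time $poly(L)(sD)^{O(k)}$ (Renegar 1992). So the machine decides in exponential time whether some mixing weights make the polynomial positive. $\square$

### From Formulas to Linear Systems

In `SUCCINCT-3SAT`, a Boolean circuit maps each index, written in binary, to a clause of a 3CNF formula. Deciding whether the formula is satisfiable is NEXP-complete (Papadimitriou and Yannakakis 1986; Papadimitriou 1994, Chapter 20).

**Definition 5** *A* succinct system *consists of inequalities $\sum_uM_{ru}z_u\le M_r$ over variables $z_u\in[0,1]$, and of two distinguished variables $z_a,z_b$. A circuit computes the integers $M_{ru},M_r$ from the binary indices $r,u$. For a vector $z$ with entries in $[0,1]$, the* violation *$\delta(z)\ge0$ is the largest amount by which an inequality fails, and $\mathrm{gain}(z)=z_a^2-z_b$.*

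An equation counts as two inequalities. The idea of enforcing many integrality conditions with one square is due to Pardalos and Vavasis (1991) and Matsui (1996). We need a version with small coefficients that tolerates violations.

**Lemma 6** *From an instance of* `SUCCINCT-3SAT` *we can construct, in polynomial time, a succinct system such that:*

*(i) if the formula is satisfiable, some solution has positive gain;*

*(ii) otherwise, $\mathrm{gain}(z)\le4\delta(z)$ for every $z$.*

**Proof** Let the formula have variables $x_1,\dots,x_N$, now taken in $[0,1]$, and give a negated literal the value $1-x_i$. Require the three literals of each clause to sum to at least one. Add variables $a_i,b_i,h_i$ with $4a_0=1$, $b_0=0$ and, for $1\le i\le N$,
$$4a_i=a_{i-1}+x_i,\qquad 3h_i\ge3a_{i-1}+x_i-1,\qquad 16b_i=b_{i-1}+2h_i+x_i .$$
The distinguished variables are $a_N$ and $b_N$.

For $x\in[0,1]^N$, let $a_i^*,b_i^*,h_i^*$ satisfy these recurrences with
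$$h_i^*=\max\{0,\ a_{i-1}^*-(1-x_i)/3\}.$$
These values lie in $[0,1]$, and $a_i^*\le1/3$. We have
$$0\le x_ia_{i-1}^*-h_i^*=\min\{x_ia_{i-1}^*,\ (1-x_i)(\tfrac13-a_{i-1}^*)\}\le\tfrac13x_i(1-x_i),$$
where the last step averages the two terms with weights $1-x_i$ and $x_i$. Put $\kappa_i=b_i^*-(a_i^*)^2$. Then $\kappa_0=-1/16$ and
$$16\kappa_i=\kappa_{i-1}+x_i(1-x_i)-2(x_ia_{i-1}^*-h_i^*)\ge\kappa_{i-1}+\tfrac13x_i(1-x_i),\tag{1}$$
with equality when $x_i\in\{0,1\}$. A satisfying assignment therefore gives a solution of gain $16^{-N-1}$. This proves (i).

For (ii), write $\delta=\delta(z)$. The gain never exceeds one, so we may assume $\delta<1/4$. Some $x_i$ lies in $[1/4,3/4]$, because otherwise rounding $x$ would satisfy all clauses. For that index $\frac13x_i(1-x_i)\ge1/16$, so (1) gives $\kappa_N\ge0$.

Induction along the recurrences gives
$$|a_i-a_i^*|\le\delta,\qquad h_i\ge h_i^*-2\delta,\qquad b_i\ge b_i^*-\delta .$$
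Hence $a_N^2-b_N\le-\kappa_N+3\delta\le3\delta$. $\square$

### From Linear Systems to Tilings

We identify a string in $\{0,1,*\}^m$ with the subcube of $\{0,1\}^m$ that it describes. The points of $\{0,1\}^m$ are called *places*.

**Definition 7** *A* tile system *is a family of subcubes, called* tiles*, recognized by a circuit, with two distinguished tiles $C_a\ne C_b$. A* weighting *gives each tile a number $w(C)\in[0,1]$. Its violation and gain are*
$$\delta(w)=\max_y\Big|\sum_{C\ni y}w(C)-1\Big|,\qquad \mathrm{gain}(w)=w(C_a)^2-w(C_b).$$
*It is* exact *if $\delta(w)=0$.*

The next lemma is a universality statement in the spirit of De Loera and Onn (2006).

**Lemma 8** *From a succinct system we can construct, in polynomial time, a tile system and an integer $\Lambda$ written in binary such that:*

*(i) each solution yields an exact weighting with the same gain;*

*(ii) each weighting $w$ yields a vector $z$ with the same gain and $\delta(z)\le\Lambda\delta(w)$.*

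**Proof** We first pass to equations with non-negative coefficients and right-hand side one. Using a new variable $z_\circ$ that stands for the constant one, write each inequality as $\sum_uM_{ru}z_u\le0$. Let $K\ge1$ be an integer of polynomial length that bounds every $\sum_u|M_{ru}|$. Let $M^+,M^-$ be the positive and negative parts of $M$. With new variables in $[0,1]$, impose
$$z_\circ=1,\qquad z_u+\bar z_u=1,\qquad Kz_u'+\bar z_u=1,$$
$$\sum_uM_{ru}^+z_u'+s_r+s_r'=1,\qquad \sum_uM_{ru}^-z_u'+s_r=1 .$$
Every solution extends to these equations, with $z'=z/K$. Conversely, suppose that they hold within $\eta$. Then $|Kz_u'-z_u|\le2\eta$ and $\sum_uM_{ru}z_u'\le2\eta$, so the original inequalities hold within $5K\eta$.

Rename the new system as $\sum_uM_{ru}z_u=1$. By repeating an equation and adding unused variables, we may let $r$ and $u$ range over $\{0,1\}^\ell$, where $\ell\ge1$ and $2^\ell\ge K$.

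An *occurrence* in row $r$ is a pair $o=(u,j)$, where $j<M_{ru}$ is an $\ell$-bit number. Its code $\hat o\in\{0,1\}^{4\ell}$ is $(u,j)$ followed by its bitwise complement. Distinct codes are incomparable in the coordinatewise order.

The places are the triples $(r,c,h)\in\{0,1\}^\ell\times\{0,1\}^{4\ell}\times\{0,1\}$. The tiles are:

- $V_u=\{(r,c,0): r\text{ is arbitrary and }c\text{ begins with }u\}$, for each variable $u$;
- $L_{ro}=\{(r,\hat o,0),(r,\hat o,1)\}$ and $O_{ro}=\{(r,c,1):c\le\hat o\}$, for each occurrence $o$ in row $r$;
- a singleton for each place that lies in no $L_{ro}$ and is not of the form $(r,\mathbf 0,1)$.

A circuit of polynomial size recognizes this family. We distinguish $V_a$ and $V_b$.

At the places without a singleton, exactness reads
$$w(V_u)+w(L_{ro})=1,\qquad w(L_{ro})+w(O_{ro})=1,\qquad\sum_ow(O_{ro})=1,\tag{2}$$
where $o=(u,j)$ in the first two equations.

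Given a solution, set $w(V_u)=w(O_{ro})=z_u$ and $w(L_{ro})=1-z_u$. Then (2) holds. Apart from its singleton, any other place lies only in one tile $V_u$, or only in some of the tiles $O_{ro}$ of one row. These have total weight at most one, and the singleton takes the remainder. This proves (i).

Given a weighting, set $z_u=w(V_u)$. The equations (2) hold within $\delta(w)$, so $|w(O_{ro})-z_u|\le2\delta(w)$. A row has at most $4^\ell$ occurrences, so it holds within $(2\cdot4^\ell+1)\delta(w)$. This proves (ii), with $\Lambda=5K(2\cdot4^\ell+1)$. $\square$

### From Tilings to Polytrees

The parents of a node in a polytree are independent. They remain so given evidence that is attached to them separately. With such evidence, the rest of the network sees the table only through two expectations under product distributions. The next lemma shows that these two numbers suffice to test an exponentially large tiling.

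Zero synergies will make each monomial of highest degree in one block of parents name a tile. A convexity identity will charge each tile for being put in the wrong position. The bound $f\le1$ will keep tiles from overlapping.

**Lemma 9** *From a tile system and a positive integer $\Lambda$ written in binary we can construct, in polynomial time:*

- *a node $F$ with a list of zero synergies;*
- *two product distributions $\mu,\nu$ on its parents, with rational marginals in $(0,1)$;*
- *positive rationals $c_A,c_B,W$ and $\varepsilon\le1/4$.*

*For an admissible table $f$ and $\theta\in[0,1]$, put $A=c_A\mathbb E_\nu f$, $B=c_B\mathbb E_\mu f$ and*
$$\Gamma(f,\theta)=2A-B-W+2\varepsilon\theta(B-W)-\varepsilon^2\theta^2 .$$
*The construction has the following properties.*

*(i) For each exact weighting $w$, some $f,\theta$ give $\Gamma(f,\theta)=\varepsilon^2\,\mathrm{gain}(w)$.*

*(ii) If $\mathrm{gain}(w)\le\Lambda\delta(w)$ for all weightings, then $\Gamma(f,\theta)\le0$ for all $f,\theta$.*

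**Proof** *The parents.* Take variables $\sigma_1,\dots,\sigma_m$ with values $0,1,*$, and a *mark* with values $a$, $b$ and *none*. Consider a circuit of fan-in two that accepts exactly when $\sigma$ is a tile and the mark correctly says whether it is $C_a$, $C_b$ or neither.

We turn this circuit into pairwise constraints in the standard way. Each gate gets a variable, whose value is the pair of bits entering it. Two values are *incompatible* if they disagree about the bit on a wire. Values that make the output gate reject are incompatible with all values of $\sigma_1$. Let $t$ be the total number of variables. The complete assignments without an incompatible pair correspond bijectively to the tiles.

The node $F$ has a *selector* parent $X_i$ for each value $i$ of each variable. The selectors of one variable form a *group*. It also has parents $Y_1,\dots,Y_m$, whose configuration is a place $y$. We declare a zero synergy for:

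- any two selectors in the same group;
- any two selectors with incompatible values;
- $Y_s$ and the selector for $\sigma_s=*$, for each $s$.

A *selection* is a set $v$ of selectors with at most one from each group. It is *full* if $|v|=t$, and *partial* otherwise. We identify each tile with its full selection. We write $f(v,y)$ for the entry of the table in which exactly the selectors in $v$ are true.

*The numbers.* Let $p_s$ be the $s$-th prime. For a place or subcube $C$, define
$$\rho(C)=\prod_{s:\,C_s=1}p_s,\qquad J(C)=\prod_{s:\,C_s=*}(1+p_s^2),\qquad W(C)=\sum_{y\in C}\rho(y)^2=J(C)\rho(C)^2 .$$
Let $W=\prod_s(1+p_s^2)=\sum_y\rho(y)^2$. Give the selectors the following weights, where $\varepsilon$ will be fixed at the end.

| value $i$ | $\alpha_i$ | $\beta_i$ |
|---|---|---|
| $\sigma_s=1$ | $p_s$ | $p_s^2$ |
| $\sigma_s=*$ | $(1+p_s^2)/(1+p_s)$ | $(1+p_s^2)/2$ |
| mark $a$ | $1+\varepsilon/(2W(C_a))$ | $1+\varepsilon/W(C_a)$ |
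| mark $b$ | $1-\varepsilon^2/(2W(C_b))$ | $1$ |
| any other | $1$ | $1$ |

Under $\nu$, the probability of $x_i^1$ is $\alpha_i$ divided by the sum of $\alpha$ over its group, and that of $y_s^1$ is $p_s/(1+p_s)$. Under $\mu$, these probabilities are $\varepsilon\beta_i$ and $1/2$. We require $\varepsilon\sum\beta_i\le1/2$ in each group. Let $c_A$ be $\prod_s(1+p_s)$ times the product of the group sums of $\alpha$, and let $c_B=2^m\varepsilon^{-t}$.

An admissible $f$ is affine in the selectors of each group. When taking expectations, we may therefore treat a group as one categorical variable. It equals $i$ with the probability of $x_i^1$, and is empty with the remaining probability. Under $\nu$ that remainder is zero. Writing $\alpha(v),\beta(v)$ for products over $v$, we obtain
$$A=\sum_{v\text{ full}}\sum_y\alpha(v)\rho(y)f(v,y),\qquad B=\sum_{v\text{ full}}\sum_y\beta(v)f(v,y)+B',\tag{3}$$
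where $B'$ collects the partial selections. Each entry $f(v,y)$ with $v$ partial has a coefficient of at least $2^{-t}/\varepsilon$ in $B'$. If $\varphi$ is the largest such entry, then
$$B'\ge2^{-t}\varphi/\varepsilon,\qquad\text{and }B'=0\text{ when }\varphi=0.\tag{4}$$

A *translate* of a tile $C$ is a subcube $D$ with stars in the same positions. The translates of $C$ partition the cube. Let $\alpha_0(C),\beta_0(C)$ be the products without the factor of the mark. Multiplying coordinate by coordinate gives
$$\sum_{y\in D}\alpha_0(C)\rho(y)=J(C)\rho(C)\rho(D),\qquad\sum_{y\in D}\beta_0(C)=J(C)\rho(C)^2.\tag{5}$$
Both sums equal $W(C)$ when $D=C$.

*Proof of (i).* Let
$$f(x,y)=\sum_Cw(C)\,[y\in C]\prod_{i\in C}x_i,$$
where the product runs over the full selection of $C$. Since $w$ is exact, $0\le f\le1$. No monomial contains a pair with a declared zero synergy, so $f$ is admissible. Also $\varphi=0$ and $\sum_Cw(C)W(C)=W$.

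Write $w_a=w(C_a)$ and $w_b=w(C_b)$. By (3) and (5),
$$2A=2W+\varepsilon w_a-\varepsilon^2w_b,\qquad B=W+\varepsilon w_a .$$
Thus $\Gamma=\varepsilon^2(2\theta w_a-\theta^2-w_b)$, and we take $\theta=w_a$.

*Proof of (ii).* Fix an admissible $f$ and $\theta\in[0,1]$. We write $O^*(x)$ for a quantity of absolute value at most $2^kx$, where $k$ is a fixed polynomial in the length of the input of the lemma. This polynomial does not depend on $\varepsilon$, $f$ or $\theta$. The number of places, the number of selections, $\Lambda$, and all of $\alpha(v),\beta(v),\rho,J,W$ are $O^*(1)$.

We first extract a weighting from $f$. Expand
$$f(x,y)=\sum_vc_v(y)\prod_{i\in v}x_i,\qquad c_v(y)=\sum_{v'\subseteq v}(-1)^{|v\setminus v'|}f(v',y).$$
By the first two kinds of synergy, $c_v=0$ unless $v$ is a partial selection or a tile. By the third kind, $c_C$ is constant on each translate of the tile $C$. The formula for $c_v$ gives $|c_v(y)|\le2^t\varphi$ for partial $v$, and $|c_v(y)-f(v,y)|\le2^t\varphi$ for full $v$.

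Let $g_C$ be $c_C$ truncated to $[0,1]$, and let $g(C,D)$ be its value on the translate $D$. Then $f(C,y)$, $c_C(y)$ and $g_C(y)$ differ by $O^*(\varphi)$. For a full selection $v$ that is not a tile, $f(v,y)=O^*(\varphi)$. Setting all selectors to true and using $f\le1$, we get
$$G(y):=\sum_Cg_C(y)\le1+O^*(\varphi).\tag{6}$$

Define $w(C)=g(C,C)$. Measure the misplaced weight, the uncovered weight and the total error by
$$\psi=\sum_C\sum_{D\ne C}g(C,D),\qquad\omega=\sum_y\max\{0,1-G(y)\},\qquad\xi=\varphi+\psi+\omega .$$
The sum $\sum_{C\ni y}w(C)$ differs from $G(y)$ by at most $\psi$. Together with (6), this gives $\delta(w)=O^*(\xi)$.

Next we estimate $A$ and $B$. With $D$ ranging over the translates of $C$, put
$$A_0=\sum_{C,D}J(C)\rho(C)\rho(D)\,g(C,D),\qquad B_0=\sum_{C,D}J(C)\rho(C)^2\,g(C,D).$$
By (3) and (5),
$$\begin{aligned}2A&=2A_0+\varepsilon w_a-\varepsilon^2w_b+O^*(\varphi+\varepsilon\psi),\\ B&=B_0+B'+\varepsilon w_a+O^*(\varphi+\varepsilon\psi).\end{aligned}\tag{7}$$
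Completing the square,
$$2A_0-B_0=\sum_y\rho(y)^2G(y)-\sum_{C,D}J(C)\big(\rho(C)-\rho(D)\big)^2g(C,D).$$
For $D\ne C$, the integers $\rho(C)$ and $\rho(D)$ differ, by unique factorization. Also $J\ge1$ and $\rho\ge1$. With (6), we conclude that
$$2A_0-B_0\le W-\omega-\psi+O^*(\varphi).\tag{8}$$
Moreover,
$$B_0=\sum_y\rho(y)^2\sum_{C\ni y}w(C)+O^*(\psi)=W+O^*(\xi).\tag{9}$$

Substituting (7), (8) and (9) into $\Gamma$ gives
$$\Gamma\le-\omega-\psi-(1-2\varepsilon\theta)B'+\varepsilon^2(2\theta w_a-\theta^2-w_b)+O^*(\varphi+\varepsilon\xi).$$
By hypothesis,
$$2\theta w_a-\theta^2-w_b\le\mathrm{gain}(w)\le\Lambda\delta(w)=O^*(\xi).$$
Using (4) and $\varepsilon\le1/4$, we find a polynomial $k$, independent of $\varepsilon$, such that
$$\Gamma\le-\omega-\psi-2^{-t-1}\varphi/\varepsilon+2^k\big(\varphi+\varepsilon(\varphi+\psi+\omega)\big).$$
Choose $\varepsilon\le2^{-k-t-2}$, of polynomial length and small enough for the requirement on $\mu$. The coefficients of $\varphi$, $\psi$ and $\omega$ are then all negative, so $\Gamma\le0$. $\square$

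It remains to make a query compute $\Gamma$. As in de Campos and Cozman (2005; 2013), an observed root lets $Q$ respond differently before and after the observation. The square $\theta^2$ comes from the product $P(q^1)P(\mathbf e)$.

**Lemma 10** *From the output of Lemma 9 we can construct, in polynomial time, a polytree SQPN, a query $(Q,\mathbf e)$ and a rational $\gamma>0$ with the following property. The only qualitative nodes are $F$ and a root $R$, and*
$$P(q^1,\mathbf e)-P(q^1)P(\mathbf e)=\gamma\,\Gamma(f,\theta),$$
*where $f$ is the table of $F$ and $\theta=P(r^1)$.*

**Proof** The arcs are $E_X\leftarrow X\to F$ for each parent $X$ of $F$, together with
$$F\to Q,\qquad E_R\leftarrow R\to Q,\qquad E_0\to Q .$$
They form a polytree. The observation $\mathbf e$ sets all nodes $E_X$, $E_R$ and $E_0$ to their higher state.

Let $\mu_X,\nu_X$ be the probabilities of $x^1$ under $\mu,\nu$. Set
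$$P(x^1)=\mu_X,\qquad P(e_X^1|x^1)=\nu_X(1-\mu_X),\qquad P(e_X^1|x^0)=\mu_X(1-\nu_X).\tag{10}$$
Then $P(e_X^1)=\mu_X(1-\mu_X)$ and $P(x^1|e_X^1)=\nu_X$. So the parents of $F$ have prior $\mu$ and posterior $\nu$.

Set $P(e_0^1)=1/2$ and $P(e_R^1|R=r)=1-2\varepsilon r$. For $j,r\in\{0,1\}$, let
$$U(j,r)=\frac{2c_Aj-(1+2\varepsilon r)W-\varepsilon r/2}{1-2\varepsilon r},\qquad V(j,r)=c_Bj-\varepsilon r/2 .$$
Given $F=j$ and $R=r$, let $q^1$ have probability $\frac12+\gamma_0U$ under $e_0^1$, and $\frac12+\gamma_0(2V-U)$ under $e_0^0$. Here $\gamma_0>0$ is a rational of polynomial length, small enough for these eight numbers to lie in $[0,1]$. Then
$$P(q^1)=\tfrac12+\gamma_0(B-\varepsilon\theta/2),\qquad P(q^1|\mathbf e)=\tfrac12+\gamma_0\,\frac{2A-(1+2\varepsilon\theta)W-\varepsilon\theta/2}{1-2\varepsilon\theta}.$$
Hence $P(q^1|\mathbf e)-P(q^1)=\gamma_0\Gamma(f,\theta)/(1-2\varepsilon\theta)$. Multiplying by
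$$P(\mathbf e)=\tfrac12(1-2\varepsilon\theta)\prod_X\mu_X(1-\mu_X)$$
proves the lemma. $\square$

**Theorem 11** `SQPN-NEGINF` *and* `SQPN-POSINF` *are coNEXP-complete, both for arbitrary SQPNs and for polytrees. Hardness holds for polytrees in which:*

- *there are two qualitative nodes, one of them a root;*
- *all qualitative assessments are zero additive synergies;*
- *numeric nodes have at most three parents;*
- *directed paths have at most two arcs.*

**Proof** Membership is Theorem 4. For hardness, apply Lemmas 6 and 8 to an instance of `SUCCINCT-3SAT`. Then apply Lemma 9, with $4\Lambda$ in place of $\Lambda$, and Lemma 10.

If the formula is satisfiable, some exact weighting has positive gain, and so $\Delta>0$. Otherwise every weighting satisfies
$$\mathrm{gain}(w)=\mathrm{gain}(z)\le4\delta(z)\le4\Lambda\delta(w),$$
and so $\Delta\le0$. Thus the influence is negative exactly when the formula is unsatisfiable. $\square$

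**Corollary 12** *On polytrees, neither problem is in coNP, and there is a constant $c>0$ such that neither can be solved in time $O(2^{\mathrm{SZ}^c})$. Moreover, a query on any SQPN can be translated in polynomial time into an equivalent query on a polytree with two qualitative nodes.*

**Proof** The first two claims follow from Theorem 11 and the nondeterministic and deterministic time hierarchy theorems. For the last, Theorem 4 places the general problem in coNEXP, and the restricted polytree problem is hard for that class. $\square$

### Finite Precision

The positive gain in Lemma 6 is doubly exponentially small. The next theorem shows that changes below $2^{-poly(\mathrm{SZ})}$ are necessary for Theorem 11 unless EXP = NEXP. It also shows that the problem remains provably intractable without them.

**Theorem 13** *Given a polytree SQPN, a query and an integer $\tau$ in unary, $\Delta$ can be computed within $2^{-\tau}$ in exponential time. Distinguishing $\Delta\le0$ from $\Delta\ge2^{-\tau}$ is EXP-complete, and is hard already for the networks of Theorem 11.*

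**Proof** *Upper bound.* The factor graph of a polytree is a forest. Passing messages towards its roots evaluates the probability of an observation in $n$ steps, one for each table. A step reads its table and earlier messages, is affine in the table, and returns two numbers in $[0,1]$.

Run the computations of $P(q^1,\mathbf e)$, $P(q^1)$ and $P(\mathbf e)$ side by side. For messages in $[0,1]$, each step and the final expression $P(q^1,\mathbf e)-P(q^1)P(\mathbf e)$ are $L$-Lipschitz in the messages, in the maximum norm, for an integer $L=2^{O(n)}$.

Let $\eta=2^{-\tau}(2L+2)^{-n-1}$. Enumerate all assignments of multiples of $\eta$ in $[0,1]$ to the $6n$ message entries. Keep an assignment if, at every step, some admissible table maps the assigned inputs to within $(L+1)\eta$ of the six assigned outputs. Each such test is a linear program of exponential size.

The rounded messages of any $P\in\mathcal N$ are kept. Conversely, each table is used in just one step, so the tables found for a kept assignment define some $P\in\mathcal N$. By induction, its messages at step $j$ are within $(2L+2)^j\eta$ of the assigned ones. Hence the largest final value over kept assignments is within $2^{-\tau}$ of $\Delta$. Running this algorithm with $\tau+2$ distinguishes the two cases.

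*Lower bound.* We use the following theorem of Kalai, Raz, and Rothblum (2014). Every language in EXP has a one-round protocol with a polynomial-time verifier and polynomially many provers. On members, some non-communicating provers are accepted with probability at least $2/3$. On non-members, every no-signaling strategy is accepted with probability at most $1/3$.

Let there be $k$ provers, each with $H$ possible answers. A strategy $p(y|x)$ gives a distribution on answer tuples $y$ for each question tuple $x$. It is no-signaling if
$$\sum_{y_i}p(y|x)=\sum_{y_i}p(y|x^{(i)})\tag{11}$$
for all $i$, all $x$ and all answers of the other provers. Here $x^{(i)}$ is $x$ with its $i$-th question replaced by a fixed one.

Form a succinct system with variables $p(y|x)$, the equations (11), and the normalization equations. For each random string $r$ of the verifier, add a variable $s_r$, bounded above by the acceptance probability of $p$ on $r$. Require $3\sum_rs_r$ to be at least twice the number of random strings. Finally, add $z_a=1$ and $z_b=0$. For a member of the language, the system has a solution of gain one.

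For a non-member, we claim that every vector has violation greater than $\delta=(3H)^{-k}/12$. Suppose not. We repair $p$ by a standard projection argument. Let $\Pi_i$ add to each $p(y|x)$ the right side of (11) minus its left side, divided by $H$. This linear map enforces (11) for prover $i$, has norm at most three, and moves $p$ by at most $\delta$, all in the maximum norm. The maps commute, because $\Pi_i$ acts only on the index $(x_i,y_i)$.

Therefore $\Pi_1\cdots\Pi_kp$ satisfies all of (11) and, by telescoping, lies within $3^k\delta$ of $p$. Add $3^k\delta$ to each entry. The result satisfies (11) and is entrywise at least $p$. Its total mass is independent of $x$ and is at most
$$1+\delta+2(3H)^k\delta\le5/4.$$
After normalization, it is a no-signaling strategy accepted with probability at least $(2/3-2\delta)\cdot4/5>1/3$. This contradiction proves the claim.

For non-members we thus have $\mathrm{gain}(z)\le1\le12(3H)^k\delta(z)$ for all $z$. Lemmas 8, 9 and 10 give $\Delta\le0$ for non-members and $\Delta\ge\gamma\varepsilon^2$ for members. Both $\gamma$ and $\varepsilon$ have polynomial length, so a polynomial $\tau$ suffices. $\square$

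Even a rough estimate of the largest change is hard to obtain.

**Proposition 14** *Fix a rational $0<\eta<1/4$. For polytrees with one qualitative node, it is NP-hard to distinguish whether $\max_P[P(q^1|\mathbf e)-P(q^1)]$ is at least $1-3\eta$ or at most $\eta$.*

**Proof** We reduce from the question whether a graph on $d$ vertices has an independent set of size $t\ge1$. Give $F$ one parent for each vertex and a zero synergy for each edge. Using (10), give each parent the prior $1-\eta/d$ and the posterior $\kappa=\eta^2/(2\cdot4^d)$. Add an observed child of $F$ with likelihood ratio $\lambda=\eta\kappa^{-t}$ in favor of $F=1$. Let $Q$ be a child that negates $F$.

With $\pi=\mathbb E_\mu f$ and $\pi'=\mathbb E_\nu f$, we have
$$P(q^1|\mathbf e)-P(q^1)=\pi-\frac{\lambda\pi'}{\lambda\pi'+1-\pi'}.$$
If an independent set of size $t$ exists, let $f$ be its monomial. Then $\pi\ge1-\eta$ and $\pi'=\kappa^t$, so the change is at least $1-3\eta$.

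Otherwise every admissible $f$ has degree below $t$. Each coefficient is a signed sum of at most $2^d$ entries with fewer than $t$ true parents. Each such configuration has $\nu$-probability at least $\kappa^{t-1}/2$. Hence
$$\pi\le\max f\le2\cdot4^d\kappa^{1-t}\pi'=\eta\lambda\pi'.$$
The change is then at most $\pi-\pi/(\pi+\eta)\le\eta$. $\square$

## Conclusion

When the input is measured by the assessments it contains, exact inference in SQPNs is coNEXP-complete, and restricting the graph to a polytree does not lower the complexity. At polynomial precision the polytree problem is EXP-complete, and constant additive accuracy is still NP-hard. One node with many parents is responsible for all three bounds. The assumption of few parents in de Campos and Cozman (2013) is thus essential to their classification, and our lower bounds do not apply under it.

Two questions remain open. Our reductions use synergies, so they do not classify polytrees whose qualitative nodes carry influences alone. Also, the lower bounds persist when product synergies are allowed, but the admissible tables then need not form a polytope, and the proof of Theorem 4 no longer applies.

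## References

Bhattacharyya, A.; Gayen, S.; Meel, K. S.; Myrisiotis, D.; Pavan, A.; and Vinodchandran, N. V. 2024. Total variation distance for product distributions is #P-complete. arXiv:2405.08255.

Cozman, F. G., and Mauá, D. D. 2018. The complexity of Bayesian networks specified by propositional and relational languages. *Artificial Intelligence* 262:96–141.

de Campos, C. P., and Cozman, F. G. 2005. Belief updating and learning in semi-qualitative probabilistic networks. In *Proc. of UAI*, 153–160.

de Campos, C. P., and Cozman, F. G. 2013. Complexity of inferences in polytree-shaped semi-qualitative probabilistic networks. In *Proc. of AAAI*.

De Loera, J. A., and Onn, S. 2006. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization* 17(3):806–821.

Druzdzel, M. J., and Henrion, M. 1993. Efficient reasoning in qualitative probabilistic networks. In *Proc. of AAAI*, 548–553.

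Fagiuoli, E., and Zaffalon, M. 1998. 2U: An exact interval propagation algorithm for polytrees with binary variables. *Artificial Intelligence* 106(1):77–107.

Kalai, Y. T.; Raz, R.; and Rothblum, R. D. 2014. How to delegate computations: The power of no-signaling proofs. In *Proc. of STOC*, 485–494.

Matsui, T. 1996. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization* 9(2):113–119.

Mauá, D. D.; de Campos, C. P.; Benavoli, A.; and Antonucci, A. 2014. Probabilistic inference in credal networks: New complexity results. *Journal of Artificial Intelligence Research* 50:603–637.

Papadimitriou, C. H. 1994. *Computational Complexity*. Addison-Wesley.

Papadimitriou, C. H., and Yannakakis, M. 1986. A note on succinct representations of graphs. *Information and Control* 71(3):181–185.

Pardalos, P. M., and Vavasis, S. A. 1991. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization* 1(1):15–22.

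Parsons, S., and Dohnal, M. 1993. A semiqualitative approach to reasoning in probabilistic networks. *Applied Artificial Intelligence* 7:223–235.

Renegar, J. 1992. On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation* 13(3):255–299.

Renooij, S., and van der Gaag, L. C. 2002. From qualitative to quantitative probabilistic networks. In *Proc. of UAI*, 422–429.

Wellman, M. P. 1990. Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence* 44(3):257–303.
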